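# Sharp Test Log-Likelihood Exponents for Noise-Regularized Mixture Density Networks of Unlimited Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise regularization fits a conditional density model to randomly perturbed data. For a fixed compact model in joint dimension $d$, it is known to be consistent under regularity conditions if the noise intensity satisfies $h\to0$ and $nh^d\to\infty$. We ask what the method achieves when the network itself is unrestricted. Our setting has a fixed number $K$ of Gaussian mixture components, a scalar response, $m=d-1$ standard normal covariates, and a correctly specified truth with twice differentiable parameters. For Gaussian and Student input noise, we determine the worst-case excess test log-loss up to logarithmic factors, over a range of intensities that includes all the schedules above.

With Gaussian noise the best rate is $n^{-4/(m+6)}$. This is slower than the minimax rate $n^{-4/(m+4)}$, and slower than the kernel estimate to which the network is fitted. For $h=n^{-\alpha}$ with $1/(d+1)<\alpha<1/d$, that kernel estimate is consistent while the test log-likelihood of the network tends to $-\infty$. Student input noise with $\nu$ degrees of freedom attains the minimax exponent if and only if $4\le\nu\le\max\{4,Km\}$.

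## 1 Introduction

A conditional density estimate is usually judged by the log-likelihood that it assigns to new data. This criterion punishes over-confidence severely: a prediction with a very small variance can dominate the average score even if it is made rarely. A regularizer for *conditional density estimation (CDE)* must therefore also work where the training data are sparse.

Rothfuss et al. (2019) regularize neural CDE by perturbing inputs and responses during training. They observe that this amounts to forming a kernel density estimate (KDE) and projecting it onto the model. For a fixed compact parameter set, they give consistency theorems under the KDE conditions $h\to0$ and $nh^d\to\infty$. In their experiments, which use Gaussian noise, the fitted networks usually beat kernel estimates in test log-likelihood.

Their theory does not cover networks whose capacity is large relative to the sample. Do the same conditions suffice for such networks? Is the projection at least as good as the KDE? Is Gaussian noise the right choice?

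We answer these questions for mixture density networks with a fixed number of components and an unrestricted network, under normal covariates and a smooth, correctly specified truth. All three answers are negative. Near an isolated group of training points, the optimal mixture makes *all* of its components narrow. With Gaussian noise, this moves the critical intensity from $n^{-1/d}$ to $n^{-1/(d+1)}$ and costs two dimensions in the best rate. The KDE does not suffer this loss.

The loss can be removed by changing only the input noise. We obtain matching upper and lower bounds, up to logarithms, for every Student distribution. Tails that are too light permit the collapse, and tails that are too heavy create bias. Four degrees of freedom is the only choice in this family that attains the minimax exponent in every dimension and for every number of components.

## 2 Background

**Conditional density estimation.** We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^m\times\mathbb R$, $i\le n$, and write $d=m+1$. The covariate has the standard normal density $\varphi$, and the response has conditional density $p_x=p(\cdot|x)$. The excess test log-loss of a conditional density $f$ is
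$$\mathcal E_p(f)=\int\varphi(x)\,\mathrm{KL}(p_x\|f_x)\,dx .$$

**Mixture density networks (MDNs).** Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\mathcal M_K$ be the set of mixtures of at most $K$ normal densities. An MDN (Bishop, 1994) has the form
$$f(y|x)=\sum_{j=1}^K\pi_j(x)\,\phi_{\sigma_j(x)}\big(y-\mu_j(x)\big),\qquad \pi=\operatorname{softmax}(\omega),\tag{1}$$
where a network computes $\omega_j$, $\mu_j$ and $\log\sigma_j$. By *unlimited capacity* we mean that these may be arbitrary measurable functions.

The truth belongs to the class $\mathcal P$ of densities (1) for which these functions are $C^2$ and are bounded by a constant $L>0$, together with their partial derivatives up to order two.

**Notation.** We put $\ell=\log n$. We write $u\lessapprox v$ if $u\le\ell^Cv$ for all $n\ge n_0$, where $C$ and $n_0$ depend only on $m,K,L$ and the noise distribution. We write $u\approx v$ if this holds in both directions.

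## 3 Related work

We first discuss training with noise, and then earlier analyses of log-loss and of degenerate likelihoods.

**Adding noise during training.** Holmström and Koistinen (1992) connect noisy training with kernel estimation. Webb (1994) and Bishop (1995) connect it with derivative penalties. Rothfuss et al. (2019) develop both views for CDE, without rates, and their projection view is our starting point. Ding et al. (2023) obtain rates for random smoothing in kernel regression. They use squared loss, early stopping or weight decay, and a design density bounded below.

**Kernel methods under log-loss.** The closest precursor is Hall (1987), who showed that the KL loss of a KDE depends strongly on the tails of the kernel and of the density. The idea that kernel tails govern log-loss is due to that line of work. In our setting the KDE attains its usual rate. The loss is created by the projection, and it is cured by changing the kernel in the *conditioning* variable.

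Without response noise, our objective is a local likelihood (Tibshirani and Hastie, 1987). Huang, Li and Wang (2013) study its pointwise asymptotics for model (1). Bilodeau, Foster and Roy (2023) give general minimax rates for CDE using other estimators.

**Variance collapse.** The normal mixture likelihood is classically unbounded (Kiefer and Wolfowitz, 1956). Seitzer et al. (2022) and Wong-Toi et al. (2024) describe related failures of heteroscedastic networks. The latter also replace the network by an unrestricted function. To our knowledge, the exponents below and their dependence on $K$ and on the noise tails have not been determined before.

## 4 The Risk of Noise Regularization

### 4.1 The estimator

Each observation is replaced by $(X_i+h\xi,\;Y_i+b\eta)$, where $\eta\sim N(0,1)$ and $\xi$ is independent of $\eta$ with density
$$k(u)\propto(1+|u|^2/\nu)^{-(m+\nu)/2},\qquad 0<\nu<\infty .$$
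The value $\nu=\infty$ stands for Gaussian noise, $k=\varphi$. We consider deterministic intensities in the range
$$n^{-1/m}\le h\le1,\qquad n^{-1/2}\le b\le1 .\tag{2}$$
For large $n$, this range contains every schedule $b=h\to0$ with $nh^d\to\infty$.

For a given $x$, define
$$k_i=k\Big(\frac{x-X_i}h\Big),\quad S(x)=\frac{\sum_ik_i}{nh^m},\quad w_i=\frac{k_i}{\sum_jk_j},\quad q_x(y)=\sum_iw_i\,\phi_b(y-Y_i).$$
Thus $q$ is the conditional KDE. With an unlimited supply of noise samples, the training objective is
$$\mathcal L(f)=\frac1n\sum_i\mathbb E_{\xi,\eta}\log f(Y_i+b\eta\,|\,X_i+h\xi)=\int S(x)\int q_x\log f_x\,dy\,dx .\tag{3}$$

An MDN of unlimited capacity maximizes (3) by taking
$$\hat f_x\in\arg\min_{g\in\mathcal M_K}\mathrm{KL}(q_x\|g)$$
at each $x$. A measurable choice exists by Lemma 1, and our results hold for every such choice. We study
$$\mathcal R(h,b)=\sup_{p\in\mathcal P}\mathbb E\,\mathcal E_p(\hat f).$$

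### 4.2 Variance collapse at isolated observations

Suppose that $K$ observations carry almost all the weight at $x$. One might expect the fitted mixture to keep one broad component for the remaining observations. The next result shows that it does not. All proofs are in the Appendix.

**Proposition 1.** *Fix $c_0>0$, and let $1/n\le b^2\le\delta\le1/\ell$. Suppose that, after relabeling,*
$$w_j\ge c_0\ \text{ and }\ |Y_j-4j|\le1\quad(j\le K),\qquad \sum_{i>K}w_i(1+Y_i^2)\le\delta .$$
*For large $n$, every $g\in\mathcal M_K$ with $\int q_x\log g\ge\int q_x\log\hat f_x-1$ satisfies $\mathrm{KL}(p_x\|g)\ge c/\delta$ for all $p\in\mathcal P$, where $c=c(K,L,c_0)>0$.*

The following calculation is heuristic, and the Appendix makes it precise. Take $K$ covariates within distance $h$ of each other, with all other covariates at distance at least $\rho$. A test point lands next to such a group with probability about $(h/\rho)^{m(K+1)}/(nh^m)$.

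Under Student noise, the weight outside the group is about $(h/\rho)^{m+\nu}+nh^{m+\nu}$. The first part comes from the next neighbors and the second from the bulk of the sample. Applying Proposition 1 with the worst $\rho$ gives the last term in (4) below.

### 4.3 Rates of noise regularization

For $\nu<\infty$, define
$$\kappa=\frac{(\nu-Km)_+}{\nu+m},\qquad s=\min\{1,\;b^2+nh^{m+\nu}\}.$$
For Gaussian noise, put $\kappa=1$ and $s=b^2$.

**Theorem 1.** *Fix $m,K\ge1$, $L>0$ and $\nu\in(0,\infty]$. Uniformly over the range (2),*
$$\mathcal R(h,b)\;\approx\;h^{\min\{\nu,4\}}+b^4+\frac1{nh^m s^{\kappa}} .\tag{4}$$
*The lower bound already holds for truths of the form $N(\mu(x),1)$.*

For Gaussian noise with $b=h$, the last term is $1/(nh^{d+1})$. The next theorem shows that this term is present for every truth, for typical samples, and for approximate maximizers. It also shows that the term is absent before the projection.

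**Theorem 2.** *Let $\nu=\infty$ and $h=b=n^{-\alpha}$ with fixed $0<\alpha<1/d$, on which constants may depend. Put $A=m(K+2)+1$.*

*(i) For every $p\in\mathcal P$, with probability tending to one, every $f$ of the form (1) satisfies*
$$\mathcal L(f)\ge\mathcal L(\hat f)-\frac{\ell^{-A}}{nh^m}\quad\Longrightarrow\quad\mathcal E_p(f)\ge\frac{\ell^{-A}}{nh^{d+1}} .$$

*(ii) The conditional KDE satisfies $\sup_{p\in\mathcal P}\mathbb E\,\mathcal E_p(q)\lessapprox h^4+1/(nh^d)$.*

For $1/(d+1)<\alpha<1/d$, the KDE is therefore consistent, while its projection onto a correctly specified model has polynomially diverging test loss. Thus the bandwidth conditions of Rothfuss et al. (2019) cannot be carried over from fixed compact models to unrestricted networks. Part (i) also applies to sufficiently wide ReLU networks trained close to their optimum (see Appendix D).

### 4.4 Choosing the noise

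Optimizing (4) gives the best rate available for each noise distribution.

**Corollary 1.** *With the infimum taken over (2),*
$$\inf_{h,b}\mathcal R(h,b)\approx\begin{cases}n^{-\nu/(m+\nu)},&\nu\le4,\\[2pt] n^{-4/(m+4+\theta)},&4\le\nu\le\infty,\end{cases}\qquad \theta=\min\Big\{2\kappa,\ \frac{\kappa(\nu-4)}{1+\kappa}\Big\}.$$
*In particular, $\theta=2$ for Gaussian noise. Every estimator has worst-case risk at least $cn^{-4/(m+4)}$ over $\mathcal P$. Noise regularization attains this exponent if and only if $4\le\nu\le\max\{4,Km\}$.*

The table lists the main cases, up to logarithmic factors.

| Estimator and input noise | $h=b$ | Worst-case risk |
|---|---|---|
| MDN, Gaussian, rule of thumb | $n^{-1/(m+5)}$ | $n^{-3/(m+5)}$ |
| MDN, Gaussian, best intensity | $n^{-1/(m+6)}$ | $n^{-4/(m+6)}$ |
| Conditional KDE, Gaussian | $n^{-1/(m+5)}$ | at most $n^{-4/(m+5)}$ |
| MDN, Student with $\nu=4$ | $n^{-1/(m+4)}$ | $n^{-4/(m+4)}$ |

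The faster schedule $n^{-1/(1+d)}$ suggested by Rothfuss et al. lies exactly at the threshold. With Gaussian noise it gives $\mathcal R\approx1$.

The role of $\nu=4$ can be read from (4). At the minimax bandwidth we have $nh^{m+4}=1$. The distant observations then jointly carry about as much weight as one nearby observation, which prevents the collapse without increasing the order of the bias.

Surplus components help when $\max\{4,Km\}<\nu<\infty$. In that case, increasing $K$ strictly improves the exponent, even over truths with a single component. With Gaussian noise, no fixed $K$ improves it.

## 5 Conclusion

For MDNs of unlimited capacity with normal covariates, the shape of the input noise determines the exponent of the test log-loss. Gaussian noise is polynomially suboptimal, and Student noise with four degrees of freedom is minimax up to logarithms.

The upper bounds concern exact maximizers with deterministic intensities. The collapse uses the thinning tails of the design and the absence of a prescribed lower bound on the component variances. We have not treated multivariate responses, early stopping, or the exact logarithmic factors.

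## A Properties of the Projection

Throughout, $n$ is large and $c,C$ denote positive constants. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\mathbf X=(X_1,\dots,X_n)$.

For $t\in[0,1]$, let $p^t(\cdot|x)$ be $p_x$ convolved with $N(0,t)$. Differentiating each summand of (1) gives
$$ce^{-Cy^2}\le p(y|x)\le Ce^{-cy^2},\qquad|\partial^jp^t(y|x)|\le C(1+y^2)^j\,p^t(y|x),\tag{5}$$
where $\partial^j$ is any partial derivative of order $j\le2$ in $(x,y,t)$.

An event is *negligible* if its probability is $O(n^{-10})$. We fix $R=C_0\sqrt\ell$ so large that $\max_i|X_i|>R$ is negligible, and $\max_i|Y_i|>R$ is negligible conditionally on $\mathbf X$.

On a ball of radius $3/\ell$ whose center has norm $O(\sqrt\ell)$, the density $\varphi$ varies by at most a factor of 2, and $|\nabla\varphi|\le C\sqrt\ell\,\varphi$. We use this without further comment.

The normal measure $\gamma$ of a ball is
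$$\gamma(B(x,\rho))=\varphi(x)\rho^m\int_{|u|\le1}\cosh(\rho\,x\cdot u)\,e^{-\rho^2|u|^2/2}du .$$
Since the hyperbolic cosine increases with $\rho$, we obtain
$$\gamma(B(x,h))\ge ch^m\varphi(x),\qquad\gamma(B(x,\lambda\rho))\le2\lambda^m\max\{1,\rho\}^m\,\gamma(B(x,\rho))\tag{6}$$
for $h,\lambda\le1$. When $\rho>1$, the second bound is trivial if $\lambda\rho>1$, and otherwise follows by comparison with radius 1.

In the next two lemmas we write $q=q_x$.

**Lemma 1.** *A minimizer of $\mathrm{KL}(q\|\cdot)$ over $\mathcal M_K$ exists and can be chosen measurably. Write any minimizer as $g=\sum_jg_j$, where $g_j=\pi_j\phi_{\sigma_j}(\cdot-\mu_j)$ and $\pi_j>0$. Then $g$ and $q$ have the same first two moments, and*
$$\int y^4g\le3\int y^4q,\qquad\sigma_j\ge\pi_jb/2,\qquad g_j\le1/b .$$

**Proof.** Take a minimizing sequence. Along a subsequence the weights converge, and each component converges weakly on $[-\infty,\infty]$ to a normal law or to a singular law. By weak lower semicontinuity of KL, the absolutely continuous part $g_0$ of the limit has $\int q\log(q/g_0)$ at most the infimum. Normalizing $g_0$ gives a minimizer.

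The objective is continuous in $x$, the data and the parameters in $\mathbb R^{3K}$. The minimizers therefore form a Borel set with closed, hence $\sigma$-compact, sections. Such a set has a Borel selection (Kechris, 1995, Theorem 18.18).

We now use the EM inequality (Dempster et al., 1977). For any other mixture $g'=\sum_jg'_j$, Jensen's inequality gives
$$\int q\log\frac{g'}g\ \ge\ \sum_j\int q\,\frac{g_j}g\log\frac{g'_j}{g_j}.$$
Optimality of $g$ forces the right side to be maximal at $g'_j=g_j$. Hence $q_j=qg_j/(\pi_jg)$ is a probability density with mean $\mu_j$ and variance $\sigma_j^2$.

Since $q=\sum_j\pi_jq_j$, the first two moments agree. The fourth moment of $N(\mu_j,\sigma_j^2)$ is at most $3(\mu_j^2+\sigma_j^2)^2\le3\int y^4q_j$. Finally, $q_j\le(\sqrt{2\pi}\,\pi_jb)^{-1}$, and a density bounded by $t$ has variance at least $1/(12t^2)$. This gives the last two bounds. ∎

The next lemma complements Proposition 1. It shows that the fitted density cannot be very small unless the weighted responses concentrate near $K$ points.

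**Lemma 2.** *Let $0\le v_i\le w_i$, with $v_i\ne w_i$ for at most $K-1$ indices, and suppose $W=\sum_iv_i>0$. Put $M=1+\max_i|Y_i|$ and*
$$D(v)=b^2+\inf_{\mathcal C\subset\mathbb R,\ |\mathcal C|\le K}\ \frac1W\sum_iv_i\operatorname{dist}(Y_i,\mathcal C)^2 .$$
*Every minimizer $g$ satisfies, for all $y$,*
$$-\log g(y)\le\frac{C(M^2+y^2)}{D(v)}\Big(M^2+\log\frac1{bW}\Big).$$

**Proof.** Let $\bar q=W^{-1}\sum_iv_i\phi_b(\cdot-Y_i)$. The density $(q-W\bar q)+W\phi_1$ belongs to $\mathcal M_K$. Optimality and the log-sum inequality give $\mathrm{KL}(q\|g)\le W\,\mathrm{KL}(\bar q\|\phi_1)$.

In the other direction, since $q\ge W\bar q$,
$$\mathrm{KL}(q\|g)=\int\Big(q\log\frac qg-q+g\Big)\ge\int q\Big(\log\frac qg-1\Big)_+\ge W\int\bar q\Big(\log\frac{W\bar q}g-1\Big).$$
Together these imply $-\int\bar q\log g\le CM^2+\log(1/W)$.

By Lemma 1, the quadratics $Q_j=-\log(bg_j)$ are nonnegative. Their minimum $Q=\min_jQ_j$ satisfies $-\log g\le Q\le\log(K/b)-\log g$. Therefore
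$$\int\bar q\,Q\le C\Big(M^2+\log\frac1{bW}\Big).\tag{7}$$

Let $c_j$ be the point of $[-M,M]$ nearest to $\mu_j$, and let $\mathcal C=\{c_j\}$. For $|t|\le M$,
$$|t-\mu_j|=|t-c_j|+|c_j-\mu_j|,\qquad|y-\mu_j|\le|y|+2M+|c_j-\mu_j| .$$
Also $|t-c_j|\le2M$, and $Q_j$ is a nonnegative constant plus a positive multiple of $(\cdot-\mu_j)^2$. It follows that $Q_j(t)\ge(t-c_j)^2(|y|+2M)^{-2}Q_j(y)$, and so
$$Q(t)\ge\frac{\operatorname{dist}(t,\mathcal C)^2}{(|y|+2M)^2}\,Q(y).\tag{8}$$

On $[Y_i-b,Y_i+b]\subset[-M,M]$ we have $\phi_b(t-Y_i)\ge c/b$. On at least half of this interval, $\operatorname{dist}(t,\mathcal C)\ge b/(2K)$. If $\operatorname{dist}(Y_i,\mathcal C)\ge2b$, then $\operatorname{dist}(t,\mathcal C)\ge\operatorname{dist}(Y_i,\mathcal C)/2$ on all of it. Hence
$$\int_{-M}^M\bar q(t)\operatorname{dist}(t,\mathcal C)^2dt\ge cD(v).$$
Integrating (8) against $\bar q$ and using (7) proves the lemma. ∎

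**Lemma 3.** *Suppose that $v$ depends only on $x$ and $\mathbf X$, and order it so that $v_1\ge\dots\ge v_n>0$. Put $r=K+3$ and $V=\sum_{1\le j\le n/r}v_{jr}$. Then $W\le r(v_1+V)$, and*
$$\mathbb E[1/D(v)\mid\mathbf X]\le\min\{b^{-2},\ C(1+v_1/V)\}.$$

**Proof.** The first claim follows from $v_i\le v_{r\lfloor i/r\rfloor}$ for $i\ge r$.

Split the indices into consecutive blocks of length $r$. Let $\Delta_j$ be the least radius for which $K$ intervals cover the responses in block $j$. If $\Delta_j\le t$, the block splits into at most $K$ classes, each lying within $2t$ of a representative. At least three responses are not representatives. The responses are conditionally independent with bounded densities, so $\mathbb P(\Delta_j\le t\mid\mathbf X)\le Ct^3$. Thus $\mathbb E[\Delta_j^{-2}\mid\mathbf X]\le C$.

We have $WD(v)\ge\sum_jv_{jr}\Delta_j^2$. By Jensen's inequality,
$$1/D(v)\le WV^{-2}\sum_jv_{jr}\Delta_j^{-2}.$$
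The conditional expectation is at most $CW/V\le C(1+v_1/V)$. The bound $b^{-2}$ is immediate. ∎

## B Proof of the Upper Bound

Fix $x$, and let $J=\{i:|X_i-x|\le1/\ell\}$ and $w_*=\max_iw_i$. Define
$$\varepsilon(x)=w_*+\sum_{i\notin J}w_i+\Big|\sum_{i\in J}w_i(X_i-x)\Big|^2+\sum_{i\in J}w_i|X_i-x|^4+b^4 .$$

**Lemma 4.** *Conditionally on $\mathbf X$, outside a negligible event, $H^2(p_x,\hat f_x)\le C\ell^4\varepsilon(x)$.*

**Proof.** We may assume $b\le1/\ell$, since $H^2\le2$. Write $p=p_x$. We use the standard device of averaging with the truth (Birgé and Massart, 1993; van de Geer, 2000). For a sub-probability density $g$, put
$$G_g=\log\frac{g+p}{2p},\qquad H_g=H\Big(p,\frac{g+p}2\Big),\qquad Z_g=\sum_{i\in J}w_i\,(\phi_b*G_g)(Y_i).$$
Since $p\in\mathcal M_K$, concavity gives $\int q_xG_{\hat f_x}\ge\frac12\int q_x\log(\hat f_x/p)\ge0$.

*Discretization.* Suppose $\max_i|Y_i|\le R$. By (5) and $y^2\le2Y_i^2+2(y-Y_i)^2$, there is $C_1$ such that
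$$\phi_b(y-Y_i)\le n^{C_1}p(y)\quad\text{for all }i,y.\tag{9}$$

By Lemma 1, every component of $\hat f_x$ with weight at least $n^{-C_1-2}$ has $|\mu_j|,\sigma_j,1/\sigma_j\le n^C$. Delete the other components and round the remaining parameters to a grid of polynomially small mesh, rounding the weights down. This produces $g$ with $\|g-\hat f_x\|_1\le n^{-C_1-1}$. It lies in a deterministic set $\mathcal N$ of at most $n^C$ sub-probability densities.

Since $|G_g-G_{g'}|\le|g-g'|/p$, (9) gives $\int q_xG_g\ge-1/n$. Jensen's inequality and (9) also give $(\phi_b*G_g)(Y_i)\le C_1\ell$. For this $g$, therefore,
$$Z_g\ge-\frac1n-C_1\ell\sum_{i\notin J}w_i .\tag{10}$$

*Concentration.* Let $\bar p=\sum_{i\in J}w_i\,p^{b^2}(\cdot|X_i)$. For fixed $g$, independence and Jensen's inequality give
$$\mathbb E\big[e^{Z_g/(2w_*)}\mid\mathbf X\big]\le\prod_{i\in J}\Big(\int p^{b^2}(\cdot|X_i)\,e^{G_g/2}\Big)^{w_i/w_*}\le\exp\Big(\frac1{w_*}\int\bar p\,(e^{G_g/2}-1)\Big).$$

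We have $\int p(e^{G_g/2}-1)\le-H_g^2/2$ and $\int p(e^{G_g/2}-1)^2=H_g^2$. Put $\chi^2=\int(\bar p-p)^2/p$. By Cauchy–Schwarz, Markov's inequality and a union bound, outside a negligible event,
$$Z_g/2\le-H_g^2/2+\chi H_g+C\ell w_*\quad\text{for all }g\in\mathcal N.\tag{11}$$

*Bias.* For $i\in J$, Taylor's theorem and (5) give
$$\big|p^{b^2}(y|X_i)-p(y)-\nabla_xp(y|x)\cdot(X_i-x)\big|\le C\big(|X_i-x|^2+b^2\big)(1+y^2)^2e^{C(1+y^2)/\ell}p(y).$$
Summing with the weights $w_i$ and using the tail bound in (5) yields $\chi^2\le C\varepsilon(x)$.

Since $w_*\ge1/n$, (10) and (11) now give $H_g^2\le C\ell\varepsilon(x)$. The lemma follows from $H(p,g)\le4H_g$ and $H^2(g,\hat f_x)\le1/n$. ∎

**Proof of the upper bound in Theorem 1.** Let $X_0\sim\varphi$ be an independent test covariate. Lemma 2 with $v=w$ gives $\mathrm{KL}(p_x\|\hat f_x)\le Cn\ell M^4$, and $\mathbb E[M^8\mid\mathbf X]\le Cn$. By Cauchy–Schwarz, negligible events contribute $O(1/n)$ to the risk. We may therefore discard the events where $|X_0|$, some $|X_i|$ or some $|Y_i|$ exceeds $R$.

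For positive numbers $p$ and $f$,
$$p\log(p/f)-p+f\le C\big(1+\log_+(p/f)\big)(\sqrt p-\sqrt f)^2 .$$
Integrate this inequality and apply Lemma 2, noting that $b^2\le D(v)\le C\ell$. For $|y|>R$, use $(\sqrt p-\sqrt f)^2\le p$ where $p>f$. Whenever $\log(1/W)\le C\ell$, we obtain
$$\mathrm{KL}(p_x\|\hat f_x)\le C\ell^2\,\frac{H^2(p_x,\hat f_x)}{D(v)}+\frac1n .\tag{12}$$

Put $N(x)=nh^m\varphi(x)$ and $a=\min\{\nu,4\}$. In all cases $k(u)\le C(1+|u|)^{-m-a}$.

*Step 1: points with $N(x)\ge\ell^2$.* By (6) and Chernoff's bound, $\sum_ik_i\ge cN(x)$ outside a negligible event. Then $w_*\le C/N(x)$. For $v=w$, Lemma 3 gives $V\ge1/r-w_*\ge c$, and hence $\mathbb E[1/D(w)\mid\mathbf X]\le C$. By (12) and Lemma 4, it suffices to bound the mean of $\varepsilon(x)$ on the event $\sum_ik_i\ge cN(x)$.

Since $\int_{|z|\le1}|z|^4k(z/h)\,dz\le C\ell h^{m+a}$, we have
$$\sum_{i\notin J}k_i\lessapprox nh^{m+a},\qquad\mathbb E\sum_{i\in J}k_i|X_i-x|^4\lessapprox N(x)h^a .$$
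The vector $\sum_{i\in J}k_i(X_i-x)$ has total variance at most $CN(x)$. By the symmetry of $k$ and Cauchy–Schwarz, its mean has norm
$$n\Big|\int_{|z|\le1/\ell}z\,k(z/h)\big(\varphi(x+z)-\varphi(x)\big)dz\Big|\lessapprox n\varphi(x)\int_{|z|\le1}|z|^2k(z/h)\,dz\lessapprox N(x)h^{a/2}.$$

The mean of $\varepsilon(x)$ on this event is therefore $\lessapprox1/N(x)+h^a/\varphi(x)+b^4$. Integrating against $\varphi$ over $|x|\le R$ gives a contribution $\lessapprox1/(nh^m)+h^a+b^4$.

*Step 2: the remaining points.* The set $\Omega=\{x:|x|\le R,\ N(x)<\ell^2\}$ has $\gamma(\Omega)\lessapprox1/(nh^m)$. For Gaussian noise, (12) with $D(w)\ge b^2$ finishes the proof.

Let $\nu<\infty$. Order the observations by their distances $\rho_1\le\rho_2\le\cdots$ from $x=X_0$, and put
$$v_i=\min\{w_i,w_K\},\qquad T=\Big(\frac{\max\{\rho_K,h\}}{\max\{\rho_r,h\}}\Big)^m .$$
All $k_i$ lie between $c(h/R)^{m+\nu}$ and $C$. In particular $\log(1/W)\le C\ell$.

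From $V\ge w_r$ we get $v_1/V\le CT^{-1-\nu/m}$. From $V\ge\lfloor n/r\rfloor w_n$ we get $v_1/V\lessapprox1/(nh^{m+\nu})$. Lemma 3 then gives
$$\mathbb E[1/D(v)\mid X_0,\mathbf X]\lessapprox\min\{s^{-1},T^{-1-\nu/m}\}\le s^{-\kappa}\,T^{-(K+1)},\tag{13}$$
because $(1-\kappa)(1+\nu/m)\le K+1$.

It remains to control $T$. If $T\le t<1$, then $\rho_r\ge ht^{-1/m}$ and $\rho_K\le t^{1/m}\rho_r$.

For the first event we use a standard covering argument (Györfi et al., 2002). Given $\rho\le2R$, partition $B(0,R)$ into $C(R/\rho)^m$ cells of diameter less than $\rho$. A cell of mass $u$ contains $X_0$ and fewer than $r$ training covariates with probability at most
$$u\,\mathbb E\frac r{1+\mathrm{Bin}(n,u)}\le\frac rn .$$
Hence $\mathbb P(|X_0|\le R,\ ht^{-1/m}\le\rho_r\le2R)\lessapprox t/(nh^m)$.

Given $X_0$ and $\rho_r\le2R$, the $r-1$ closer covariates are i.i.d. from $\gamma$ conditioned on $B(X_0,\rho_r)$. By (6), each lies within $t^{1/m}\rho_r$ of $X_0$ with probability $\lessapprox t$. The second event thus has conditional probability $\lessapprox t^K$, and
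$$\mathbb P(T\le t,\ |X_0|\le R,\ \rho_r\le2R)\lessapprox\frac{t^{K+1}}{nh^m}.$$

Since $T\ge(h/2R)^m$, only $O(\ell)$ dyadic values of $t$ occur. Summing over them, and using $\gamma(\Omega)$ for $T>1/2$, gives
$$\mathbb E\big[T^{-(K+1)};\ X_0\in\Omega,\ \rho_r\le2R\big]\lessapprox\frac1{nh^m}.$$
By (12), (13) and $H^2\le2$, the contribution of $\Omega$ is $\lessapprox1/(nh^ms^\kappa)$. ∎

## C Proof of the Lower Bound

**Proof of Proposition 1.** Put $\lambda=\log(1/b)$ and
$$\Lambda_i(g)=\lambda-\int\phi_b(y-Y_i)\log g(y)\,dy .$$
Gibbs' inequality gives $\Lambda_i(g)\ge0$. Let $j_0$ minimize $w_j$ over $j\le K$, and consider
$$g'=\frac1K\Big(\phi_{\sqrt\delta}(\cdot-Y_{j_0})+\sum_{j\le K,\ j\ne j_0}\phi_b(\cdot-Y_j)\Big).$$

Bounding $g'$ below by one of its components gives:

- $\Lambda_j(g')\le C$ for $j\le K$, $j\ne j_0$;
- $\Lambda_{j_0}(g')\le\lambda+\frac12\log\delta+C$;
- $\Lambda_i(g')\le\lambda+C(1+Y_i^2)/\delta$ for $i>K$.

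Since $\delta\lambda\le1$, near-optimality of $g$ implies
$$\sum_iw_i\Lambda_i(g)\le\sum_iw_i\Lambda_i(g')+1\le w_{j_0}\big(\lambda+\tfrac12\log\delta\big)+C .$$
The expression in parentheses is nonnegative, and $w_j\ge w_{j_0}\ge c_0$ for $j\le K$. So $\Lambda_j(g)\le\lambda+\frac12\log\delta+C$ for every $j\le K$. Jensen's inequality turns this into $(g*\phi_b)(Y_j)\ge c/\sqrt\delta$.

Since $\phi_\tau(u)\le1/\max\{\tau,|u|\}$, some component of $g$ has $\sigma\le C\sqrt\delta$ and $|\mu-Y_j|\le C\sqrt\delta$. The points $Y_1,\dots,Y_K$ are at least 2 apart. These $K$ components are therefore distinct, and they exhaust $g$.

All their means exceed 2, so $g$ gives mass at most $e^{-c/\delta}$ to $(-\infty,0]$. By (5), $p_x$ gives this set mass at least $c$. The data processing inequality yields $\mathrm{KL}(p_x\|g)\ge c/\delta-\log2$, which suffices since $\delta\le1/\ell$. ∎

For $\nu<\infty$, put $A'=m+\nu+3$.

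**Lemma 5.** *Suppose either that $\nu<\infty$ and $s\le\ell^{-A'}$, or that $\nu=\infty$, $h\le\ell^{-2}$ and $b\le1/\ell$. Then $\mathbb E\,\mathcal E_p(\hat f)\gtrapprox1/(nh^ms^\kappa)$ for every $p\in\mathcal P$.*

**Proof.** For $\nu<\infty$, let $u=s$ if $\nu\ge Km$ and $u=\ell^{-A'}$ otherwise, and set
$$\rho=hu^{-1/(m+\nu)},\qquad\delta=\ell^{A'-1}u .$$
Here $u\ge b^2+nh^{m+\nu}$, so $\rho\le n^{-1/(m+\nu)}$. For $\nu=\infty$, set $\rho=\ell h$ and $\delta=b^2$.

In both cases $\rho\le1/\ell$, $\rho/h\to\infty$ and $b^2\le\delta\le1/\ell$. Put $\tau=(h/\rho)^m$.

Since $n\rho^m\to\infty$, there is $z_0$ with $\varphi(z_0)=1/(n\rho^m)$, and it satisfies $|z_0|\le\sqrt{2\ell}$. Choose at least $c(\ell h)^{-m}$ disjoint balls of radius $h$ inside $B(z_0,1/\ell)$. Call such a ball $B(z,h)$ *good* if the following conditions hold.

1. It contains exactly $K$ covariates, with one response in each interval $[4j-1,4j+1]$, $j\le K$.
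2. No other covariate lies in $B(z,2\rho)$.
3. If $\nu<\infty$, the other observations satisfy $\sum_i(h/|X_i-z|)^{m+\nu}(1+Y_i^2)\le\ell^{A'-2}u$.

We have $\gamma(B(z,h))\ge c\tau/n$ and $\gamma(B(z,2\rho))\le C/n$. By (5), conditions 1 and 2 hold with probability at least $c\tau^K$.

Given these two conditions, split the sum in condition 3 at distance $1/\ell$. Its conditional mean is at most
$$Cn\varphi(z_0)\int_{|t|>2\rho}(h/|t|)^{m+\nu}dt+Cn(\ell h)^{m+\nu}\le C\ell^{A'-3}u .$$
By Markov's inequality, each ball is good with probability at least $c\tau^K$.

Let $x$ lie in a good ball. Its $K$ observations have $c\le k_i\le C$. For $\nu<\infty$, the others satisfy $\sum_ik_i(1+Y_i^2)\le C\delta/\ell$ by condition 3. For $\nu=\infty$, the others have $k_i\le e^{-\ell^2/2}$, so the same bound holds when $\max_i|Y_i|\le R$. Excluding the negligible complement does not affect the estimate $c\tau^K$, because in that case $\tau=\ell^{-m}$.

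Proposition 1 thus applies throughout each good ball. Each contributes at least $c\tau/(n\delta)$ to the loss, so
$$\mathbb E\,\mathcal E_p(\hat f)\ge\frac{c\,\tau^{K+1}}{\ell^m\,nh^m\,\delta}.$$
For $\nu=\infty$, $\tau^{K+1}/\delta\approx b^{-2}$. For $\nu<\infty$, $\tau^{K+1}/\delta\approx u^{(Km-\nu)/(m+\nu)}\approx s^{-\kappa}$. ∎

**Lemma 6.** *We have $\mathcal R(h,b)\ge c(h^4+b^4)$. If $\nu<\infty$ and $nh^{m+\nu}\ge\ell^{-A'}/2$, then also $\mathcal R(h,b)\gtrapprox h^\nu$. Both bounds hold over truths $N(\mu(x),1)$.*

**Proof.** We use $H^2\le\mathrm{KL}$ and
$$\Big|\int\psi\,(f-p)\Big|\le H(f,p)\Big(2\int\psi^2(f+p)\Big)^{1/2}.\tag{14}$$

First let $p_x=\phi_1$. Lemma 1 gives $\mathbb E\int y^2\hat f_x=1+b^2$ and $\mathbb E\int y^4\hat f_x\le C$. Taking $\psi=y^2$ in (14) and applying Cauchy–Schwarz gives $\mathbb EH^2(p_x,\hat f_x)\ge cb^4$.

Next let $p_x=\phi_1(\cdot-\mu(x))$, where $\mu\ge0$ is a nonzero smooth function supported in the unit ball, scaled so that $p\in\mathcal P$. Put $\beta(x)=\sum_iw_i\mu(X_i)-\mu(x)$. Lemma 1 and (14) with $\psi=y$ give $\mathbb E[H^2(p_x,\hat f_x)\mid\mathbf X]\ge c\beta(x)^2$.

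Write $k^{(h)}=h^{-m}k(\cdot/h)$ and
$$\bar\beta(x)=\mathbb E[S(x)\beta(x)]=\int k^{(h)}(x-x')\varphi(x')\big(\mu(x')-\mu(x)\big)dx' .$$
Cauchy–Schwarz and a variance computation give
$$\mathcal R\ge c\int\varphi\,\frac{\bar\beta^2}{\mathbb ES^2},\qquad\mathbb ES^2\le(k^{(h)}*\varphi)^2+\frac{C\,k^{(h)}*\varphi}{nh^m}\le C .\tag{15}$$

By the symmetry of $k$,
$$-\int\varphi\mu\bar\beta=\frac12\iint k^{(h)}(x-x')\varphi(x)\varphi(x')\big(\mu(x)-\mu(x')\big)^2dx\,dx'\ge ch^2 .$$
For the last inequality, restrict $x$ to a small ball where $\nabla\mu\ne0$, and restrict $(x'-x)/h$ to a small ball in the direction of that gradient. Hence $\mathcal R\ge c\int\varphi\bar\beta^2\ge ch^4$.

For the second claim, choose $z_1$ with $\varphi(z_1)=h^\nu\varphi(0)e^{-9/2}$. Then $3\le|z_1|\le C\sqrt\ell$. On $B(z_1,1/\ell)$ we have $\mu=0$, and the Student tail gives $\bar\beta\gtrapprox h^\nu$. On the same ball,
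$$k^{(h)}*\varphi\le2\varphi(z_1)+\sup_{|t|\ge1/\ell}k^{(h)}(t)\lessapprox h^\nu .$$
Since $nh^{m+\nu}\gtrapprox1$, this implies $\mathbb ES^2\lessapprox h^{2\nu}$ there. The ball has normal measure $\gtrapprox h^\nu$, so (15) proves the claim. ∎

**Proof of the lower bound in Theorem 1.** For $\nu<\infty$ there are three cases.

- If $b^2\ge\ell^{-A'}/2$, the right side of (4) is $\lessapprox1\lessapprox b^4$, and Lemma 6 suffices.
- If $nh^{m+\nu}\ge\ell^{-A'}/2$, the last term of (4) is $\lessapprox h^\nu$, and Lemma 6 again suffices.
- Otherwise $s\le\ell^{-A'}$. Lemma 5 gives the last term of (4), which exceeds $h^\nu$. Lemma 6 gives $h^4+b^4$.

Now let $\nu=\infty$. If $h>\ell^{-2}$ or $b>1/\ell$, then (2) shows that the right side of (4) is $\lessapprox1\lessapprox h^4+b^4$, and Lemma 6 suffices. Otherwise combine Lemmas 5 and 6. ∎

## D Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2(i).** Use the Gaussian construction of Lemma 5, and let $\Gamma$ be the number of good balls. We have $\mathbb E\Gamma\ge c\ell^{-m(K+1)}h^{-m}$.

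Replacing one observation can affect only the balls centered within $2\rho$ of its old or new covariate. It therefore changes $\Gamma$ by at most $C\ell^m$. It has no effect unless one of these two covariates lies in $B(z_0,3/\ell)$, an event of probability at most $C/(nh^m)$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma\lessapprox h^{-m}$. By Chebyshev's inequality, $\mathbb P(\Gamma<\mathbb E\Gamma/2)\lessapprox h^m=n^{-\alpha m}$.

So, with probability tending to one, $\max_i|Y_i|\le R$ and the union $U$ of the good balls has volume at least $c\ell^{-m(K+1)}$. On $U$,
$$S\ge\frac c{nh^m},\qquad\varphi\ge\frac c{\ell^m\,nh^m}.$$

Let $f$ satisfy the hypothesis. The function $x\mapsto\int q_x\log(\hat f_x/f_x)$ is nonnegative, and by (3) its integral against $S$ is at most $\ell^{-A}/(nh^m)$. It thus exceeds 1 on a subset of $U$ of volume at most $C\ell^{-A}$, which is less than half the volume of $U$.

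On the rest of $U$, Proposition 1 gives $\mathrm{KL}(p_x\|f_x)\ge c/h^2$. Hence
$$\mathcal E_p(f)\ge\frac{c\,\ell^{-m(K+2)}}{nh^{m+2}}\ge\frac{\ell^{-A}}{nh^{d+1}} .\qquad∎$$

**Proof of Theorem 2(ii).** Write $z=(x,y)$ and $p(z)=\varphi(x)p(y|x)$. Let $\hat q(z)=S(x)q_x(y)$ be the joint Gaussian KDE. By the chain rule for KL,
$$\mathcal E_p(q)\le\int\Psi,\qquad\Psi=p\log(p/\hat q)-p+\hat q .$$
If $\rho(z)$ is the distance from $z$ to the nearest observation, then
$$\Psi\le p\,\big(C\ell+\rho^2/h^2\big)+\hat q .\tag{16}$$
We have $\rho(z)\le|z|+|(X_1,Y_1)|$ and $\hat q\le n$. Consequently the region $|z|>2R$ and negligible events contribute $O(1/n)$.

Let $|z|\le2R$. By (5), $p(z)\ge n^{-C}$. On $B(z,1/\ell)$, the density $p$ varies by a bounded factor and $|\nabla^2p|\le C\ell^2p$. Outside this ball the kernel is smaller than every power of $n$. Therefore
$$|\mathbb E\hat q-p|\le C\ell^2h^2p,\qquad\operatorname{Var}\hat q\le Cp/(nh^d).$$

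Put $N=nh^dp(z)$. If $N\ge\ell^2$, Chernoff's bound gives $\hat q\ge cp$ outside a negligible event. Since $\Psi\le(\hat q-p)^2/\hat q$, the remaining contribution at $z$ is $\lessapprox h^4p+1/(nh^d)$.

If $N<\ell^2$, we use (16). Outside a negligible event $\rho\le4R$. For $t\le4R$,
$$\mathbb P(\rho>t)\le\exp\big(-cnp(z)\,(t/(4R\ell))^d\big).$$
Hence $\mathbb E[\rho^2;\ \rho\le4R]\lessapprox(np(z))^{-2/d}$. Since $d\ge2$, the contribution at $z$ is
$$\lessapprox\frac{N+N^{1-2/d}}{nh^d}\lessapprox\frac1{nh^d}.$$
Integrating over $|z|\le2R$ completes the proof. ∎

**Discussion of Theorem 2.** For each sample, the supremum of $\mathcal L$ over ReLU networks with two hidden layers tends to $\mathcal L(\hat f)$ as the width grows.

To see this, take a measurable optimal parameter map and replace it by zero wherever its norm exceeds $t$. The optimal value $\int q_x\log\hat f_x$ is bounded in $x$, so the objective converges to $\mathcal L(\hat f)$ as $t\to\infty$. By universal approximation, one hidden layer approximates the truncated map in probability under the density $S$. A second layer clips the outputs to $[-t,t]$, and dominated convergence applies.

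Thus part (i) covers sufficiently wide networks trained close to their optimum. We do not quantify the required width.

**Proof of Corollary 1.** Let $\nu\le4$. The right side of (4) is at least $h^\nu+1/(nh^m)\ge n^{-\nu/(m+\nu)}$. This order is attained at $h=n^{-1/(m+\nu)}$ and $b=n^{-1/2}$, where $s=1$.

Let $\nu\ge4$. Replacing both intensities by $t=\max\{h,b\}$ preserves (2), at most doubles $h^4+b^4$, and does not increase the last term of (4). It therefore suffices to balance $t^4$ against the decreasing function $1/(nt^ms^\kappa)$.

At $t=n^{-1/(m+4+\theta)}$, the latter has order
$$t^{\,4+\theta-\kappa\min\{2,\ \nu-4-\theta\}} .$$
This equals $t^4$, because the stated $\theta$ solves $\theta=\kappa\min\{2,\nu-4-\theta\}$. Moreover, $\theta=0$ exactly when $\nu=4$ or $\nu\le Km$.

For the minimax bound we use the classical regression lower bound (Stone, 1982). With standard normal errors and a design density bounded above and below on a cube, every estimator has worst-case integrated squared error at least $cn^{-4/(m+4)}$ on that cube, over a $C^2$ ball of regression functions.

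Given any conditional density estimator $f$, let $\hat\mu(x)$ minimize $H(f_x,\phi_1(\cdot-t))$ over $|t|\le L$. If $p_x=\phi_1(\cdot-\mu(x))$, the triangle inequality gives
$$|\hat\mu(x)-\mu(x)|^2\le CH^2(f_x,p_x)\le C\,\mathrm{KL}(p_x\|f_x).$$
The regression lower bound therefore transfers to $\mathcal E_p(f)$. ∎
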